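# Analytical Learning Can Compete with Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

An analytical learner speeds up a program by replacing sequences of steps with derived rules. The utility problem is to choose these rules so that finding, storing and matching them does not consume the savings. Existing guarantees rest on assumptions about the domain or the distribution of problems, or promise only that learning does no harm.

We give a worst-case solution for deterministic programs. One deterministic on-line algorithm is competitive, on every sequence of problems, with the best hierarchy of derived rules chosen in hindsight. If that hierarchy can be defined and used in $g$ operations, and the original program takes $T$ steps, the learner needs $O(g\log^4 T)$ operations, including all learning and retrieval. There is no training run, and $T$ may be exponential in $g$.

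We then account for the size of the rules. Every Turing machine computation can be simulated in time nearly linear in the input length and the Lempel–Ziv size of its sequence of transitions. Every deterministic term-rewriting program can be run in time polynomial in the cost of its best library of generalized rules and abbreviations. For terms, the dependence on rule size cannot be removed unless P = PSPACE.

## Introduction

The promise of analytical learning is that a correct program need not do the same work twice. Once a sequence of steps has been carried out, explanation-based generalization turns it into one rule, which applies wherever the same steps would. Consider this program, in which $s$ is the successor function and $c$ builds a stack:

$$
\begin{aligned}
e(s(x),k,y) &\to e(x,c(x,k),y) &&(a)\\
e(0,c(x,k),y) &\to e(x,k,s(y)) &&(b)
\end{aligned}
$$

From $e(s^n(0),\mathit{nil},0)$ it computes $2^n-1$ in exponentially many steps. Each of the rules

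$$e(s^j(0),k,y)\to e(0,k,s^{2^j-1}(y)) \tag{1}$$

follows from the preceding one in four steps, and each is short once long towers of $s$ are given names. A learner that found these rules and names would finish in polynomial time. It would have to pick them from exponentially many candidates, without first running the program to the end.

Laird and Gamble [16] studied both ingredients in the setting of term rewriting. Their algorithm AL-1 derives the most general rule for a sequence of steps, and AL-2 installs an abbreviation. They left open which rules and abbreviations to learn, observed that no general result on this question was known, and conjectured that rules should be combined two at a time.

That question is the *utility problem* [20]. Tadepalli [23] proved that macro learning succeeds when solutions are sparse or the problem space decomposes. Gratch and DeJong [9] and Subramanian and Hunter [22] estimate utility over a distribution of problems. Kim and Rosenbloom [12] seek to ensure that a learned rule costs no more than the search it replaces. Gosper's Hashlife [8] often skips exponentially many steps, but it relies on repetitions aligned with a fixed grid. The closest work is the shortcut memoization of Kirisame et al. [13], which composes the rules of an abstract machine into a hierarchy during execution. Their composition is proved correct and most general; their choice of rules is heuristic and is evaluated by experiment. We know of no earlier learner with a polynomial guarantee relative to the best choice of rules.

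This paper proves such a guarantee in three forms.

- *Any deterministic system.* Counting operations on rules, our algorithm *Leap* is within a factor $O(\log^4T)$ of the best hierarchy of rules (Theorem 13).
- *Turing machines.* A run of $T$ steps on an input of length $n$ can be simulated in time $(n+z)\log^{O(1)}(n+T)$, where $z$ is the Lempel–Ziv size of the sequence of transitions (Theorem 14). The simulator is given only the machine and the input.
- *Term rewriting.* Counting actual time, *Leap* is polynomially competitive with every library of AL-1 rules written with nested abbreviations for terms and contexts (Theorem 22).

Several tools come from string compression. We cut sequences by local comparisons, following Cole and Vishkin [3] and Mehlhorn, Sundar and Uhrig [19], and we count the resulting blocks against a Lempel–Ziv factorization, as Jeż [10] does. A compressor, however, is handed its input. Learners for compressible strings make few queries [6] or few mistakes [15], but their efficient versions still spend time on every symbol. Here the string is the computation we are trying to avoid. The main idea is to cut it so that the blocks which can follow a given block form a prefix code. One successful rule application then certifies both the next stretch of the computation and the way it would have been parsed.

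We first define the model and the benchmark. We then develop the block hierarchy and the algorithm, and apply them to Turing machines and to terms. A counterexample shows why the two applications must differ.

## Deterministic Systems and Libraries

**Notation.** Logarithms are to base 2. A *factor* of a word is a contiguous subword. A *string grammar* is an acyclic context-free grammar with one production per nonterminal; its size is the total length of its productions. Time is measured on a random-access machine whose word length is logarithmic in the input size and the length of the computations.

**Definition 1** A *deterministic system* consists of a set of *configurations* and a finite ordered set of *primitive rules*. The rules are partial functions on configurations with pairwise disjoint domains. A *path* is a nonempty word of primitive rules. It *applies* to $\tau$ if its rules can be applied in succession starting from $\tau$. The *trace* of $\tau$ is the sequence of rules used in running the system from $\tau$ until no rule applies. Thus a path applies to $\tau$ iff it is a prefix of the trace of $\tau$.

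A *macro* is a data structure representing a path. The learner has three operations, none of which destroys its arguments:

- *Step*$(\tau)$ returns the primitive rule applicable to $\tau$, with its macro, or reports that there is none.
- *Apply*$(M,\tau)$ returns the result of applying the path of $M$ to $\tau$, or reports that it does not apply.
- *Chain*$(M,M')$ returns a macro for the concatenation of the two paths. ∎

A *workload* is a sequence of initial configurations $\tau_1,\dots,\tau_m$ with finite traces $W_1,\dots,W_m$. The learner must output the final configuration of each problem before it receives the next. We assume the traces are nonempty, since an empty trace is recognized by one call to *Step*. Throughout,

$$T=\sum_i|W_i|,\qquad L=\lceil\log(T+2)\rceil .$$

**Definition 2** A *library* is a list of paths, called *entries*. Each is defined as a concatenation of two or more *parts*, which are primitive rules or earlier entries. An *execution* of the workload with the library writes each $W_i$ as a concatenation of *steps*, each an entry or a primitive rule. Its *count* is the total number of parts in the library plus the total number of steps. We write $g$ for the least count over all libraries and executions. ∎

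This benchmark knows the whole workload in advance, and pays nothing to discover or retrieve a rule. Any method that builds its macros by *Chain* and advances by *Apply* produces a library and an execution. It therefore uses at least $g/2$ operations.

**Example 3** For the program in the introduction, let $u_1=ab$ and $u_{j+1}=a\,u_j\,b\,u_j$. The trace of $e(s^n(0),\mathit{nil},0)$ is $u_n$. Here $T=2^{n+1}-2$ and $g\le4n$. ∎

A *factorization* of the workload divides each trace into *phrases*. A phrase is either a single letter or a word with another occurrence that starts earlier, in the same trace or a previous one. The two occurrences may overlap. Let $z$ be the least number of phrases; this is the Lempel–Ziv size of the workload. The following fact is standard [21].

**Lemma 4** $m\le z\le g$.

PROOF: Every trace needs a phrase, so $m\le z$. Now scan the steps of an optimal execution from left to right. When an entry is met for the first time, replace it by its parts and resume at the first of them. Each item that remains is a letter or has occurred earlier. Each entry is expanded at most once, so at most $g$ items remain. ∎

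It matters greatly which pairs of steps are chained.

**Example 5** Suppose we pair steps 1 and 2, steps 3 and 4, and so on, and then pair the pairs in the same way. Take the trace $(a^pb)^p$ with $p=2^k$. Its $p+1$ aligned segments of length $p$ start at different residues modulo $p+1$, so they are all different. The scheme learns more than $\sqrt T$ rules, although $z\le4$ and $g=O(\log T)$. ∎

## The Block Hierarchy

Example 5 suggests that boundaries should depend on the content of the trace. They must also be recognizable without looking ahead, since looking ahead means running the program.

**Definition 6** Let $s_1,\dots,s_n$ be natural numbers. A position $j\ge2$ is a *change* if $s_j\ne s_{j-1}$. Its *label* is $\operatorname{lab}(j)=2i+b$, where $i\ge0$ is the lowest bit position in which $s_{j-1}$ and $s_j$ differ, and $b$ is that bit of $s_j$.

A change $j$ is a *cut* if at least two changes precede it and the last two, $j''<j'$, satisfy

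$$\operatorname{lab}(j'')>\operatorname{lab}(j')<\operatorname{lab}(j).$$

Break the sequence immediately after each cut. The segments that end at cuts are its *blocks*. Whatever follows the last cut belongs to no block. ∎

**Example 7** In the sequence $0,1,2,2,0,1,3$, the changes are at positions $2,3,5,6,7$, with labels $1,0,2,1,3$. The cuts are at positions 5 and 7, and the blocks are $(0,1,2,2,0)$ and $(1,3)$. ∎

**Lemma 8**

1. Two consecutive changes are never both cuts. Every block has at least two symbols.
2. If $c$ is a cut and $j>c$, then $s_{c-1},\dots,s_j$ determine whether $j$ is a cut.
3. Suppose an interval contains no cut, and its symbols and the one before it (if any) are less than $2^B$. Then it contains at most $4B$ changes.

PROOF: A cut has a larger label than the preceding change. For the next change to be a cut, that label would have to be smaller. This gives (1).

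For (2), the first change after $c$ is not a cut. Every later change has its two preceding changes at positions $\ge c$, so all three labels are determined.

For (3), consecutive changes $j'<j$ have different labels. Indeed $s_{j-1}=s_{j'}$, so if both select bit position $i$, then $s_j$ and $s_{j'}$ differ in that bit. In an interval without cuts, the labels never rise after falling. They therefore increase strictly and then decrease strictly, within $\{0,\dots,2B-1\}$. ∎

**Definition 9** The blocks of *level* 0 are the primitive rules, and the level-0 sequence of a trace is the trace itself. For each level, fix any injective numbering of the possible blocks, common to all traces. The level-$(k+1)$ sequence of a trace is the sequence of blocks obtained by applying Definition 6 to the numbers of its level-$k$ sequence.

A block $X$ expands to a factor $\operatorname{path}(X)$ of the trace. We say that $X$ *follows* $Y$ at level $k$ if $YX$ occurs in the level-$k$ sequence of some trace. A marker $\triangleright$ is regarded as occurring just before each sequence, so that the first block follows $\triangleright$. The marker takes no part in the cutting. ∎

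A level-$k$ block has a path of length at least $2^k$, so there are no blocks at level $L$. The next lemma allows the learner to skip a block without inspecting it.

**Lemma 10** Suppose $X$ follows $Y$ at level $k$. Take any occurrence of $Y$ at level $k$, in any trace. If the rest of that trace begins with $\operatorname{path}(X)$, then the next level-$k$ block exists and is $X$.

In particular, if two different blocks follow $Y$, neither path is a prefix of the other.

PROOF: We use induction on $k$; the case $k=0$ is immediate. Let $X=(Z_1,\dots,Z_r)$. Let $Z_0$ be the last component of $Y$, or $\triangleright$ if $Y=\triangleright$. Each $Z_i$ follows $Z_{i-1}$ at level $k-1$. By $r$ applications of the inductive hypothesis, the level-$(k-1)$ sequence continues with $Z_1,\dots,Z_r$ after the chosen occurrence of $Y$.

Compare this place with one where $X$ follows $Y$. If $Y=\triangleright$, both stretches begin their sequences, and so have the same cuts. Otherwise both are preceded by a cut and by the same two symbols, the last two of $Y$. By Lemma 8(2) they again have the same cuts. Hence the next block is $X$.

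For the last assertion, suppose $X'$ also follows $Y$ and $\operatorname{path}(X)$ is a prefix of $\operatorname{path}(X')$. Applying the first assertion at a place where $X'$ follows $Y$ gives $X'=X$. ∎

**Lemma 11** At each level there are at most $9z$ pairs $(Y,X)$ such that $X$ follows $Y$.

PROOF: Call an interval of a level-$k$ sequence a *copy* if the same blocks fill an interval that starts earlier, in the sequence of the same trace or of a previous one. We claim that at each level there are at most $z$ disjoint copies that leave at most $8z$ positions uncovered. At level 0, an optimal factorization provides them.

Let $I$ be one of the copies at level $k$, and let $I'$ be its earlier counterpart. Call a change $j$ *internal* if $j-1$ and $j$ both lie in $I$. Let $J$ be the part of $I$ after its second internal change; $J$ is empty if there is no such change. A position of $J$ is a cut iff its counterpart in $I'$ is a cut, because the test reads only symbols of $I$.

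Let $c_1<\dots<c_r$ be the cuts in $J$. If $r\ge2$, the blocks ending at $c_2,\dots,c_r$ form a copy at level $k+1$. Take these as the new copies. They are disjoint, and there are at most $z$ of them.

The set $I\setminus J$ contains at most three changes, and they are consecutive, so it contains at most two cuts. An uncovered block that meets $I$ must end at one of these cuts, at $c_1$, or beyond $I$. There are at most four such blocks.

A block that meets none of the old copies consists of at least two positions uncovered at level $k$. The number of uncovered positions at level $k+1$ is therefore at most $4z+8z/2=8z$. This proves the claim.

Finally, the first occurrence of a pair $YX$ cannot lie wholly inside a copy. At that occurrence, $X$ is uncovered or is the first block of one of the copies. There are at most $9z$ such positions. ∎

## The Leap Algorithm

The learner keeps a current configuration $\tau$. For each level $k\ge1$ and each $Y$, it keeps a table $D_k[Y]$ of the blocks it has seen follow $Y$. Blocks of each level are numbered $0,1,2,\dots$ as they are discovered. A block is stored with its macro and with its list of components, in which a run of equal components is recorded by a count. All of this is retained from one problem to the next. Below, to *take* a macro means to replace $\tau$ by the result of applying it.

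**Algorithm 1 (Leap)**

*Input:* Configurations $\tau_1,\tau_2,\dots$, one at a time.
*Output:* The final configuration of each.
*Procedure:* For each $\tau_i$:

1. For $k:=0,1,2,\dots$: set $\tau:=\tau_i$ and call *Next*$(k,\triangleright)$.
2. As soon as **halt** is signalled, abandon the loop and all pending calls, and output $\tau$.

**Algorithm 1a (Next)**

*Input:* A level $k$, and the level-$k$ block $Y$ just passed (or $\triangleright$).
*Output:* The next level-$k$ block, with $\tau$ advanced to its end.
*Procedure:*

1. If $k=0$, call *Step*$(\tau)$. If there is no rule, signal **halt**. Otherwise take the rule and return it.
2. Search $D_k[Y]$ for a block whose macro applies to $\tau$. If there is one, take its macro and return the block.
3. Let $Z$ be the last component of $Y$ (or $\triangleright$). Start an empty list of *pieces*. Repeat:
   - 3.1 $Z':=$ *Next*$(k-1,Z)$. Append the macro of $Z'$ to the pieces.
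   - 3.2 If the position of $Z'$ is a cut, go to step 4.
   - 3.3 If $Z'=Z$, call *Skip*$(Z)$.
   - 3.4 $Z:=Z'$.
4. Let $X$ be the sequence of level-$(k-1)$ blocks passed in step 3. If $X$ is new, number it and chain the pieces to form its macro. Insert $X$ in $D_k[Y]$ and return it.

**Algorithm 1b (Skip)**

*Input:* A block $Z$ that has just followed itself.
*Effect:* Passes all further consecutive copies of $\operatorname{path}(Z)$. Each macro taken is appended to the caller's pieces.
*Procedure:*

1. Let $P_0$ be the macro of $Z$, and set $j:=0$.
2. While $P_j$ applies to $\tau$: take $P_j$, set $P_{j+1}:=$ *Chain*$(P_j,P_j)$, and increment $j$.
3. For $i:=j-1,\dots,0$: if $P_i$ applies to $\tau$, take it.

By Lemma 8(2), the test in step 3.2 needs only $Y$ and the blocks passed since. Two details remain: how the pieces are chained, and how a table is searched.

*Chaining.* Every macro records its path length and the two macros from which it was made. It is thus the root of a binary tree whose leaves are primitive rules. To chain pieces of total path length $\ell$, choose a piece such that those before it and those after it each have total length at most $\ell/2$. Chain each side recursively, and join the results to the chosen piece with at most two calls to *Chain*.

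*Searching.* Each table is a balanced search tree, ordered lexicographically by paths. Let $V$ be the trace of $\tau$, which is unknown. At a node with macro $M$, try *Apply*$(M,\tau)$. If it succeeds, the search is over. Otherwise locate the first disagreement between $V$ and the path of $M$, as follows.

Suppose $M=$ *Chain*$(M_1,M_2)$ fails at $\tau'$. If $M_1$ applies to $\tau'$ and gives $\tau''$, continue with $M_2$ at $\tau''$. Otherwise continue with $M_1$ at $\tau'$. At a leaf, compare its rule with the one returned by *Step*, treating "none" as smallest. This decides whether the search goes left or right. After an unsuccessful search, step 4 inserts $X$ where the search ended.

**Lemma 12** The macro of a level-$k$ block with path length $\ell$ has height at most $2\log\ell+2k$.

PROOF: In the chaining procedure, a piece of length $\ell'$ ends at depth at most $2\log(\ell/\ell')+2$. This holds because each level of recursion adds at most two to the depth and at least halves the total length.

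Now use induction on $k$; primitive rules have height 0. A piece consists of $2^j$ copies of a level-$(k-1)$ block, for some $j\ge0$. Its height is at most

$$j+2\log(\ell'/2^j)+2(k-1)\le2\log\ell'+2(k-1).$$

Adding the depth of the piece gives the bound. ∎

**Theorem 13** For every deterministic system and every workload, *Leap* outputs the correct final configurations. It makes $O(zL^3)$ calls to *Chain* and $O(zL^4)$ calls to *Apply* and *Step*, and uses $O(zL^4)$ additional time. In particular, it uses $O(gL^4)$ operations in all.

Moreover, every macro it builds represents a factor of some $W_i$, and every configuration it produces lies on the computation of some $\tau_i$.

PROOF: Numbers are assigned during the run but never changed. Fix any finite initial part of the run, and extend the numbers assigned in it to a numbering as in Definition 9. The bounds below do not depend on the part chosen, so they also prove termination.

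*Correctness.* We show by induction over the run that:

- each call *Next*$(k,Y)$ begins at the end of an occurrence of $Y$ at level $k$;
- if the call returns, it returns the next level-$k$ block and leaves $\tau$ at its end;
- each table $D_k[Y]$ is correctly ordered and contains only blocks that follow $Y$.

Level 0 is immediate, and a return from step 2 is correct by Lemma 10. In step 3, the recursive calls deliver successive blocks of level $k-1$.

When *Skip*$(Z)$ is called, $Z$ is known to follow $Z$. By Lemma 10, each further copy of $\operatorname{path}(Z)$ is another block $Z$. These positions are not changes, so no cut is missed. After step 2 of *Skip*, fewer than $2^j$ copies remain, and its step 3 passes them all. Hence step 4 of *Next* receives exactly the next level-$k$ block $X$.

The path of $X$ is a prefix of the trace $V$ used in the search. By Lemma 10, it disagrees with the path of every other follower of $Y$ at a position belonging to both. So $V$ and $\operatorname{path}(X)$ compare in the same way with all other members of the table. The search therefore finds $X$ if it is present, and otherwise ends at its proper place. The intervening recursive calls alter only tables of lower levels. This completes the induction.

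The signal **halt** is given only when no rule applies to $\tau$, so the outputs are correct. Every configuration produced comes from some $\tau_i$ by successful applications. Step 4 chains only adjacent stretches of a trace. When *Skip* forms $P_{j+1}$, it has just passed $2^{j+1}-1$ copies of $Z$, and another copy precedes them. Thus every macro represents a factor.

*Cost.* Only levels $k\le L$ are called, since a call at level $L$ cannot return. Say that a call *misses* if it reaches step 3. A miss that returns stores a pair $(Y,X)$ not stored before. By Lemma 11 there are at most $9z$ of these per level. At most one miss per level and problem fails to return. Since $m\le z$, there are $O(zL)$ misses.

All numbers assigned are less than $T<2^L$. By Lemma 8(3), a miss passes $O(L)$ runs of equal blocks. Each run costs at most two recursive calls and one call to *Skip*. The latter uses $O(L)$ operations and adds $O(L)$ pieces. A miss therefore makes $O(L)$ recursive calls and $O(L^2)$ calls to *Chain* and *Apply*, apart from its search. Arranging the pieces and looking up $X$ in a balanced dictionary of blocks take $O(L^3)$ time.

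Including the $O(mL)$ calls from the main loop, there are $O(zL^2)$ calls to *Next*. Each search visits $O(L)$ nodes. By Lemma 12, each visit costs $O(L)$ operations. The searches cost $O(zL^4)$ in all. ∎

*Leap* only ever combines two rules that cover adjacent stretches of a computation. In this sense Theorem 13 confirms the conjecture of Laird and Gamble that two steps at a time suffice, and it supplies a way of choosing the pairs.

## Turing Machines

To obtain a bound on time we must implement the three operations. For Turing machines this can be done in polylogarithmic time, however much tape a macro covers.

We use the theorem of Mehlhorn, Sundar and Uhrig [19]: a collection of strings can be maintained deterministically under creation of one-letter strings, concatenation, splitting and equality tests, without destroying the arguments. Each operation takes time polylogarithmic in the length of the strings and the number of operations so far.

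Fix a deterministic Turing machine with any fixed number of one-dimensional tapes. Its primitive rules are its transitions, indexed by the state and the scanned symbols.

**Theorem 14** A workload of inputs of total length $n$ can be simulated deterministically in time $(n+z)\log^{O(1)}(n+T)$. The simulation returns the final states, the head positions, and compressed representations of the final tapes.

PROOF: A macro records the initial and final states of its path. For each tape it also records:

- the interval $I$ of cells scanned, relative to the initial head position;
- the contents $u$ and $v$ of $I$ before and after the path;
- the displacement $d$ of the head.

The path applies iff the state is right and every tape holds its word $u$ on its interval $I$. We keep these words and the tapes in the structure of [19].

*Apply* pads each tape with blanks as needed, splits out $I$, compares it with $u$, and substitutes $v$. The padding is split from one blank string, which is doubled whenever it is too short.

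For *Chain*, let $(I,u,v,d)$ and $(I',u',v',d')$ be the records for one tape. Cell $d$ is in $I$ or adjacent to it, and $0\in I'$. Hence $I\cup(d+I')$ is an interval. Its initial contents are given by $u$ on $I$ and by $u'$ elsewhere. Its final contents are given by $v'$ on $d+I'$ and by $v$ elsewhere. The displacement is $d+d'$. The records are consistent because, by Theorem 13, the concatenated path occurs in a trace.

Each of these operations, and *Step*, uses $O(1)$ string operations on strings of length $O(n+T)$. Loading the inputs takes $O(n)$ more, and doubling the blank string takes $O(L)$. Theorem 13 gives the bound. ∎

**Corollary 15** A language is in P iff it is decided by a Turing machine, with no restriction on time or space, whose trace on each input has a string grammar of polynomial size.

PROOF: A trace of polynomial length has such a grammar. Conversely, a grammar of size $p$ gives $z=O(p)$ and $\log T=O(p)$, so Theorem 14 applies. ∎

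The same method works wherever macros are cheap.

**Example 16** An *integer interval exchange* is a bijection $f$ of $\{0,\dots,N-1\}$ that translates each of $n$ given intervals partitioning that set. To compute $f^T(x)$, take one primitive rule per interval and keep the number of remaining steps in the configuration. A macro consists of an interval, a shift and a length.

The points $y-1$ and $y$ have different itineraries of length $k$ only if $f^i(y)$ is the left endpoint of an interval for some $i<k$. So the trace has $O(nk)$ distinct factors of each length $k$. This implies $z=O(nL)$ [14]. Thus *Leap* computes $f^T(x)$ in $n\log^{O(1)}(n+T)$ arithmetic operations. The special-purpose algorithm of Eppstein [4], based on curve tracing [5], has a bound quadratic in $n$. ∎

## Term-Rewriting Systems

We now return to the setting of [16], with the evaluation strategy made part of the configuration. This is the usual form of an abstract machine; the CEK machine in [13] is an example.

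**Definition 17** A *program* is a finite set of rules $\langle\alpha,\beta\rangle$ over first-order terms, in which every variable of $\beta$ occurs in $\alpha$, and no two left-hand sides unify after their variables are renamed apart. Configurations are ground terms, and rules are applied at the root. Variables may be repeated on either side. ∎

The next lemma is the familiar generalization step. For rewriting at the root, $\rho(w)$ is the rule computed by AL-1.

**Lemma 18** If a path $w$ applies to some term, there is a rule $\rho(w)$, unique up to renaming, whose instances are exactly the pairs of terms related by $w$.

If $w=w_1\cdots w_r$ and the rules $\rho(w_i)=\langle\alpha_i,\beta_i\rangle$ are renamed apart, then $\rho(w)=\langle\theta\alpha_1,\theta\beta_r\rangle$, where $\theta$ is a most general unifier of the equations $\beta_i=\alpha_{i+1}$, $1\le i<r$.

PROOF: A sequence of terms related successively by $w_1,\dots,w_r$ amounts to a substitution solving these equations. The solutions are the instances of $\theta$. Taking the $w_i$ to be primitive rules proves existence, and the general case gives the formula. Two rules with the same instances are instances of each other, and so differ by a renaming. ∎

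Rules such as (1) are exponentially long, so we need abbreviations. AL-2 names ground terms. We also allow names for *contexts*, which are terms with one hole $\square$.

**Definition 19** A *term grammar* is a list of definitions of term symbols $A$ and context symbols $C$, each using only earlier symbols, of the forms

$$A\to f(A_1,\dots,A_r),\quad A\to C[A'],\quad C\to f(A_1,\dots,\square,\dots,A_r),\quad C\to C'[C''].$$

Variables count as constants. The size of the grammar is the total length of its definitions, and $\|t\|$ is the least size of a grammar defining $t$. A rule is treated as a term with two arguments. ∎

Abbreviations with several holes, each used once, are only polynomially more succinct [18]. We use two known results.

- **(U)** For terms given by grammars, equality and unifiability can be decided, and a grammar for a most general unifier computed, in polynomial time [7].
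- **(S)** A string grammar for a word $w$ can be converted in polynomial time into one whose size is within a factor $O(1+\log|w|)$ of the smallest. Compute the greedy Lempel–Ziv factorization without overlaps, by binary search with compressed pattern matching [17]. Then apply Rytter's construction [21], which needs only the factorization.

Result (U) alone does not suffice. Each unification may enlarge a grammar polynomially, and our macros are nested to depth about $L$. We must return to a small grammar after every operation. Jeż and Lohrey [11] approximate the smallest grammar of an explicitly given tree. We need a version for compressed input, and prove one using heavy paths, a device applied to grammars in [2].

**Lemma 20** There is a polynomial-time procedure *Shrink* that converts any grammar for a term $t$ into one of size $O(\|t\|^5)$.

PROOF: A *link* is a context $f(t_1,\dots,\square,\dots,t_r)$, and the $t_j$ are its *side terms*. At each inner node of a term, call the leftmost child of largest size *heavy* and the others *light*. The *heavy word* $h(u)$ of a term $u$ lists the links on the path that starts at the root and follows heavy children. Together with the leaf at the end of that path, it determines $u$.

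Let $\Lambda$ be the least set that contains $t$ and, with each $u$, all side terms of links in $h(u)$. The set $\Lambda$ and the heavy words depend only on $t$.

*Claim.* Given a grammar of size $s$ for $t$, we can compute $\Lambda$ in polynomial time, together with a string grammar of size $O(s^2)$ for each $h(u)$, $u\in\Lambda$. Moreover $|\Lambda|=O(s^2)$.

Replace each definition $A\to f(A_1,\dots,A_r)$ with $r\ge1$ by $A\to C[A_1]$ and $C\to f(\square,A_2,\dots,A_r)$. Each term symbol $A$ now unfolds to a word of links, its *spine*, applied to a leaf. The spine has a string grammar of size $O(s)$. The side terms of its links are values of term symbols defined before $A$.

Write $A^i$ for the subterm at depth $i$ on this spine. Every subterm of $t$ has the form $A^i$. The sizes $|A^i|$ are at most $2^{O(s)}$, decrease with $i$, and can be computed in polynomial time from $A$ and $i$.

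Call the edge from $A^i$ to $A^{i+1}$ *steep* if $\lfloor\log|A^{i+1}|\rfloor<\lfloor\log|A^i|\rfloor$. A spine has $O(s)$ steep edges, which can be found by binary search. Across any other edge $|A^{i+1}|>|A^i|/2$, so that edge leads to the heavy child. A light child is therefore the value of a term symbol or the lower end of a steep edge. This gives $|\Lambda|=O(s^2)$.

To find the heavy word of $A^i$, follow the spine to the next steep edge or to the leaf. At a steep edge, compare the sizes of the children and move to the heavy one. This move either crosses the steep edge, lowering the integer part of the logarithm of the size, or enters the spine of an earlier symbol. Each can happen $O(s)$ times.

Thus the heavy word is a concatenation of $O(s)$ factors of spines and $O(s)$ further links. Each such factor has a string grammar of size $O(s)$, obtained by trimming the grammar of the spine at both ends. Equal terms, and hence equal links, are identified by (U). Starting from $t$ and collecting side terms, we obtain $\Lambda$. This proves the claim.

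*Shrink* applies (S) to each nonempty heavy word and reads the result as a list of context definitions. It adds one term symbol for each member of $\Lambda$ and each leaf symbol. The definitions are acyclic, because the side terms in $h(u)$ are smaller than $u$.

To bound the output, apply the claim to a *smallest* grammar for $t$, of size $\sigma=\|t\|$. There are $O(\sigma^2)$ heavy words. Each has length $2^{O(\sigma)}$ and a string grammar of size $O(\sigma^2)$, so (S) returns one of size $O(\sigma^3)$. Each also has $O(\sigma^2)$ distinct links, of arity at most $\sigma$. The total is $O(\sigma^5)$. ∎

**Definition 21** Consider a library for a program, each entry of which applies to some term. Its *size* $K$ is the size of the program, plus the total number of parts, plus the sum of $\|\rho(w)\|$ over the entries $w$. In an execution with this library, the *cost* $c_i$ of the $i$th problem is its number of steps plus the size of its input. Inputs may be written in full or given by grammars. ∎

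The library thus pays once for writing down each rule, with the best possible abbreviations. It pays one unit for each use.

**Theorem 22** There are an absolute constant $d$ and an implementation of *Leap* with the following property. For every program and workload, and every execution with a library of size $K$ and costs $c_1,\dots,c_m$, *Leap* outputs grammars for all the final terms in total time

$$O\Big(\big(K+\textstyle\sum_i c_i\big)\,\big(K+\max_i c_i+\log m\big)^d\Big).$$

The algorithm receives only the program and the inputs.

PROOF: Represent a configuration by a term grammar, and the macro for $w$ by a grammar for $\rho(w)$. *Chain* uses Lemma 18 and (U). *Apply* unifies the left-hand side with the configuration and instantiates the right-hand side. Both finish by calling *Shrink*. *Step* tries each primitive rule. Every operation takes time polynomial in the size of its arguments and of the program.

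Put $Q=K+\max_i c_i+\log m$. An entry has length at most $2^K$, so $L=O(Q)$. By Lemma 4, $z\le K+\sum_i c_i$. By Theorem 13, it remains to show that all arguments have size $Q^{O(1)}$.

Let $w$ be a nonempty factor of $W_i$. Start from the steps of $W_i$ in the given execution. Whenever an end of $w$ falls strictly inside an entry, replace that occurrence of the entry by its parts. The entries expanded for one end form a descending chain in the library, so they have at most $K$ parts in all. Hence $w$ is a concatenation of at most $c_i+2K$ entries and primitive rules.

Each of these has a rule with a grammar of size $O(K)$. By Lemma 18, $\rho(w)$ results from a *single* unification problem, whose grammar has size $O(Q^2)$. By (U), $\|\rho(w)\|\le Q^{O(1)}$.

If $w$ is a prefix of $W_i$, add the equation $\tau_i=\alpha_1$ to this problem. The same argument then gives $\|\tau\|\le Q^{O(1)}$ for the configuration $\tau$ reached after $w$.

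By Theorem 13, every macro and configuration that *Leap* produces is of one of these two kinds. By Lemma 20, its stored grammar has size $Q^{O(1)}$, however it was derived. ∎

**Example 23** In Example 3, $\rho(u_j)$ is rule (1), and $\|\rho(u_j)\|=O(j)$. So $K=O(n^2)$. *Leap* finishes this computation of $2^{n+1}-2$ steps in time polynomial in $n$, on its first encounter with the program. ∎

For a single problem, Theorem 22 bounds the time by a polynomial in the size of the shortest derivation from generalized rules and abbreviations. For a long stream of problems of bounded cost, the bound is nearly linear in the number of problems.

The theorem also covers libraries that store *instances* of the rules $\rho(w)$, such as memo tables or the rules of AL-2, provided these are charged at their unabbreviated length. This is because a rule is no longer than any of its instances.

## A Counterexample: Few Rules That Are Large

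Theorem 14 depends only on the trace, whereas Theorem 22 charges for the size of the library's rules. The difference is necessary, because a short hierarchy of term rules can rearrange an exponentially large term in a very complicated way. A related phenomenon makes the compressed word problem for Thompson's groups PSPACE-complete [1].

**Theorem 24** Suppose an algorithm, given a program and a term with a finite trace, finds the root symbol of the final term in time polynomial in the input size and $g$. Then P = PSPACE. This holds even if no variable is repeated in a left-hand side.

PROOF: Fix a one-tape machine that decides a PSPACE-complete language within $n\ge2$ cells, where $n$ is polynomial in the input length. Assume that it moves its head at every step and halts on cell 1. Encode its configurations as words in $\Gamma^n$, where $\Gamma=\{1,\dots,c\}$ and the state is written in the scanned cell.

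Define $\varphi:\Gamma^2\to\Gamma^2$ to perform the transition if exactly one of the two cells holds the head and the head is about to move to the other. Otherwise $\varphi$ changes nothing. Let $\varphi_i$ apply $\varphi$ to cells $i$ and $i+1$. The map $\Phi=\varphi_1\circ\dots\circ\varphi_{n-1}$ fixes halting configurations and advances the others by at least one step. For $N=2^{cn}$ and the initial configuration $x$, the configuration $\Phi^N(x)$ is halting.

Represent a function $F:\Gamma^n\to\{0,1\}$ by a complete $c$-ary term of depth $n$ with inner symbol $f$. Consider these instructions on a stack $S$ of terms:

$$
\begin{array}{lrcl}
\mathit{push}_b: & S &\to& b:S \qquad (b=0,1)\\
\mathit{grow}: & y:S &\to& f(y,\dots,y):S\\
\mathit{pack}: & y_c:\dots:y_1:S &\to& f(y_1,\dots,y_c):S\\
\mathit{get}_j: & f(y_1,\dots,y_c):S &\to& y_j:f(y_1,\dots,y_c):S\\
\mathit{put}_j: & y:f(y_1,\dots,y_c):S &\to& f(y_1,\dots,y_{j-1},y,y_{j+1},\dots,y_c):S
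\end{array}
$$

One more instruction, $\mathit{gate}$, acts on a top term that has $y_p$ at each position $p\in\Gamma^2$. It puts $y_{\varphi(p)}$ at position $p$. Define

$$U_1=\mathit{gate},\qquad U_{i+1}=\mathit{get}_1\,U_i\,\mathit{put}_1\cdots\mathit{get}_c\,U_i\,\mathit{put}_c .$$

By induction, $U_i$ replaces the function $F$ on top of the stack by $F\circ\varphi_i$.

Let $F$ be the function that tests whether cell 1 holds an accepting state. It can be built with $O(cn)$ instructions $\mathit{push}$, $\mathit{grow}$ and $\mathit{pack}$. After building it, execute

$$(U_1\cdots U_{n-1})^N\ \mathit{get}_{x_1}\cdots\mathit{get}_{x_n}.$$

This leaves the answer $F(\Phi^N(x))$ on top of the stack. The whole instruction sequence has a string grammar of polynomial size, constructible in polynomial time.

Turn this grammar into a program as follows.

- For each production $A\to B_1\cdots B_r$, include the rule $\mathit{run}(A:k,S)\to\mathit{run}(B_1:\dots:B_r:k,S)$.
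- For each instruction $a$, acting on the stack as $\alpha\to\beta$, include $\mathit{run}(a:k,\alpha)\to\mathit{run}(k,\beta)$.
- For $b=0,1$, include $\mathit{run}(\mathit{nil},b:S)\to b$.

No two left-hand sides unify, and none repeats a variable. Start from $\mathit{run}(A_0:\mathit{nil},\mathit{nil})$, where $A_0$ is the start symbol. The trace is the preorder traversal of the derivation tree, followed by one last step. A library with one entry per nonterminal shows that $g$ is polynomial. The supposed algorithm therefore decides the language in polynomial time. ∎

## Conclusions

For a deterministic program, the choice of derived rules needs neither statistics nor knowledge of the domain. A fixed rule for cutting the trace comes within a polylogarithmic factor of the best hierarchy, and it can be followed without visiting most of the trace. For Turing machines this gives a simulation in nearly compressed time. For terms it gives a polynomial guarantee in which the learner finds both the rules and the abbreviations.

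The benchmark has limits. Its rules summarize steps that the program would actually take, so it excludes changes of evaluation strategy and lemmas proved by induction. Theorem 22 also does not cover rules that are both specialized and charged at their abbreviated size. Such a rule can be exponentially smaller than the general one, as when a long list of identical elements is reversed without being inspected. We do not know whether a learner can compete with these libraries too. Finally, we have not optimized the exponents or tested the algorithm in practice.
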